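# Exact phases of superposition: from a continuous to a discontinuous transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can store more features than they have hidden dimensions. For the tied ReLU toy model of this phenomenon, Guo, Liu and Gore (2026) used a mean-field approximation to predict a continuous transition from partial to full representation. They placed it at a width of order $\bar E\log(n/\bar E)$, where $n$ is the number of features and $\bar E$ is the mean number of active ones. Here we determine the loss optimized over all weights and biases, up to a factor $1+o(1)$, across the transition and for all $1\le\bar E\ll n$. With $L=\log(n/\bar E)$, the critical width has order $L^2/\log(1+L/\bar E)$, and we find its constant. For $\bar E\gg\log n$ the transition is continuous, and for activations uniform on $[0,2]$ it occurs at $\frac{11+\sqrt{21}}{12}\bar EL$. For $\bar E\ll\log n$ both parts of the prediction fail: the critical width is $L^2/(2\log(L/\bar E))$, and the represented fraction jumps from zero to one. We also prove that every nearly optimal model splits its features into a discarded group and a represented group with a common norm. Power-law firing probabilities with exponent below one change neither the loss nor the critical width at leading order.

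## 1 Introduction

A common picture of large language models assigns a direction in hidden space to each feature of the input. When features outnumber dimensions, these directions overlap, and a nonlinearity has to remove the resulting crosstalk. Elhage et al. (2022) demonstrated this mechanism, superposition, in a one-layer autoencoder.

Guo, Liu and Gore (2026) observed that this autoencoder discards some features when it is narrow and represents all of them when it is wide. Their explanation is a partial random projection approximation. It assumes that the represented vectors share a norm and a bias, and that their crosstalk is Gaussian given the number of active features. In the limit $1\ll\bar E\ll n$ they obtain a continuous transition at width of order $\bar E\log(n/\bar E)$. An optimal model need not obey these assumptions. It could use unequal norms, or arrange its overlaps so that the crosstalk has a light upper tail. Indeed, their experiments find negatively skewed crosstalk. We therefore ask: **What is the least loss that any weights can reach, and where and how does the optimum pass from partial to full representation?**

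We answer this by proving matching upper and lower bounds, with no assumption on the weights. The two-group picture turns out to be correct. The location and the nature of the transition, however, depend on the ratio $\bar E/\log(n/\bar E)$, and the predicted scaling fails when this ratio is small.

## 2 Toy model

For $W=(w_1\ \dots\ w_n)\in\mathbb R^{m\times n}$ and $b\in\mathbb R^n$, the output and the loss are

$$y=[W^TWx+b]_+,\qquad \mathcal L=\frac1n\mathbb E\|y-x\|^2,\qquad \mathcal L_{\rm opt}=\inf_{W,b}\mathcal L .$$

We write $s_i=\|w_i\|$. The coordinates of $x$ are independent. With probability $p_i>0$, the coordinate $x_i$ is a copy of $v$, and otherwise it is zero. The activation $v$ is uniform on a fixed interval $[v_0,V]$ with $0\le v_0<V$. It has mean $\bar v$, variance $\sigma_v^2$ and second moment $\mu$. The standard choice is $[0,2]$. Put

$$\bar E=\sum_ip_i,\qquad p=\frac{\bar E}n,\qquad L=\log\frac1p,\qquad \lambda=\frac{\bar E}L,\qquad K=\frac{L}{\log(2+1/\lambda)} .$$

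We measure sets of features by the probability weights $\pi_i=p_i/\bar E$. The normalized loss of feature $i$ is $\ell_i=\mathbb E(y_i-x_i)^2/p_i$, so that $\mathcal L=p\sum_i\pi_i\ell_i$. A feature whose output is always zero has $\ell_i=\mu$.

All limits are taken as $n\to\infty$, under two standing assumptions.

- **(A1)** $K\to\infty$. This holds whenever $1\le\bar E\ll n$.
- **(A2)** $\pi\{i:p_i>p^{1-\delta}\}\to0$ for every fixed $\delta>0$. This holds for equal $p_i$, and for the power laws of Sec. 3.3.

## 3 Results

Sec. 3.1 gives the optimal loss. Sec. 3.2 describes the optimal representations and the transition. Sec. 3.3 treats unequal firing probabilities. The theorems are proved in Appendix A.

### 3.1 A one-dimensional problem gives the optimal loss

Two scalar functions determine the answer. The first is the error made on an active feature by a threshold $t\ge0$, after the best rescaling:

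$$D(a,t)=\mathbb E\big(a[v-t]_+-v\big)^2,\qquad f(t)=\min_{a\ge0}D(a,t).$$

For $t<V$ we call the minimizer $a(t)$. For $t\ge V$ we have $f(t)=\mu$. The second function gives the threshold needed to suppress crosstalk:

$$A(u)=\mathbb E\,e^{u^2v^2/2}-1,\qquad J(\lambda)=\min_{u>0}\frac{1+\lambda A(u)}u .$$

For a represented fraction $\rho\in[0,1]$, define

$$T(\rho)=\frac L{\sqrt m}J(\rho\lambda),\qquad \Phi(\rho)=\rho f(T(\rho))+(1-\rho)\mu, \tag{1}$$

with $J(0)=0$. Let $\kappa(\lambda)=\lambda J'(\lambda)/J(\lambda)$, and let $t_*(\lambda)\in(0,V)$ be the unique solution of

$$f(t)+\kappa(\lambda)\,tf'(t)=\mu. \tag{2}$$

We extend $\kappa$ and $t_*$ to $\lambda=0$ and $\lambda=\infty$ by continuity. The critical width is

$$m^*=L^2M(\lambda),\qquad M(\lambda)=J(\lambda)^2/t_*(\lambda)^2 . \tag{3}$$

> **Key result 1 (Theorem 1).** If $m\le m^*e^{o(K)}$, then
> $$\mathcal L_{\rm opt}=(1+o(1))\,p\min_{0\le\rho\le1}\Phi(\rho).$$
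> The minimizer is $\rho=1$ when $m\ge m^*$. When $m<m^*$, it is the unique solution $\rho<1$ of $m=L^2M(\rho\lambda)$. Moreover, $m^*\asymp L^2/\log(1+L/\bar E)$.

When $\bar E\ge1$, the theorem covers all widths up to $m^*L^C$, for any fixed $C$. When $\lambda$ is bounded below, it covers all widths up to $m^*(n/\bar E)^{o(1)}$.

The role of $\lambda$ has a simple interpretation. Given the input, random vectors produce crosstalk of variance about $\|x\|^2/m$. The threshold must withstand all events of probability greater than about $p$. At that level of probability, $\|x\|^2$ stays near its mean only when $\bar E\gg L$. Otherwise, rare inputs with unusually many active features set the threshold. Theorem 1 shows that no choice of vectors avoids this cost.

### 3.2 Sparsity decides whether the transition is continuous

Suppose that $\lambda\to\lambda_0\in[0,\infty]$ and $m/m^*\to\alpha\in(0,\infty)$. Define $\rho_0$ as follows.

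- If $\lambda_0=\infty$, then $\rho_0=\min(\alpha,1)$.
- If $0<\lambda_0<\infty$, then $\rho_0$ solves $M(\rho_0\lambda_0)=\min(\alpha,1)M(\lambda_0)$.
- If $\lambda_0=0$, then $\rho_0=0$ for $\alpha\le1$ and $\rho_0=1$ for $\alpha>1$.

When $\rho_0>0$, put $\tau_0=t_*(\rho_0\lambda_0)/\sqrt{\max(\alpha,1)}$, which lies in $(0,V)$.

> **Key result 2 (Theorem 2).** Let $(W,b)$ satisfy $\mathcal L\le\mathcal L_{\rm opt}+o(p)$. There are disjoint sets of features $R$ and $U$, with $\pi(R)\to\rho_0$ and $\pi(U)\to1-\rho_0$, such that
> $$\ell_i\to f(\tau_0)\ \text{ and }\ s_i^2\to a(\tau_0)\ \text{ uniformly on }R,\qquad \ell_i\to\mu\ \text{ uniformly on }U.$$
> Here $R$ is empty if $\rho_0=0$. Thus the represented fraction is continuous in $\alpha$ when $\lambda_0>0$, and jumps from $0$ to $1$ when $\lambda_0=0$.

Near-optimality alone cannot force the discarded vectors to vanish, because they can all be placed in one spare dimension. A vanishing weight decay does force it. If $(W,b)$ minimizes $\mathcal L/p+\nu_n\sum_i\pi_is_i^2$, with $\nu_n\to0$ slowly enough, then Theorem 2 applies and $\sum_{i\notin R}\pi_is_i^2\to0$ (Appendix A.6). The norms then have the two-cluster distribution observed by Guo et al.

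For $v$ uniform on $[0,2]$, Appendix A.1 gives

$$f(t)=\frac{t^2}4+\frac{t^3}{24}\quad(0\le t\le2),\qquad t_*(\lambda)=\frac8{1+\sqrt{9+24\kappa(\lambda)}} .$$

The two extreme regimes then have the following leading-order behavior, with $t_\infty=\frac25(\sqrt{21}-1)$.

| | $\bar E\gg\log n$ | $\bar E\ll\log n$ |
|---|---|---|
| $m^*$ | $\frac{11+\sqrt{21}}{12}\bar EL$ | $\frac{L^2}{2\log(L/\bar E)}$ |
| represented fraction, $\alpha<1$ | $\alpha$ | $0$ |
| $\mathcal L_{\rm opt}/p$, $\alpha\le1$ | $\frac43(1-\alpha)+\alpha f(t_\infty)$ | $\frac43$ |
| $\mathcal L_{\rm opt}/p$, $\alpha\ge1$ | $f(t_\infty/\sqrt\alpha)$ | $\alpha^{-1}+\frac13\alpha^{-3/2}$ |
| $\mathcal L_{\rm opt}$, $m^*\ll m\le m^*e^{o(K)}$ | $\frac{2\bar E^2L}{3nm}$ | $\frac{\bar EL^2}{2nm\log(L/\bar E)}$ |

For this activation law, the asymptotic formula of Guo et al. is $m^*=\bar EL$. It is too small by a factor of about $1.30$ in the first regime and by an unbounded factor in the second.

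For any interval $[v_0,V]$, the last row reads

$$\mathcal L_{\rm opt}\sim\frac{2\sigma_v^2\bar E^2L}{nm}\cdot\frac{J(\lambda)^2}{2\mu\lambda}.$$

The first factor is the loss predicted by Guo et al. The second tends to one as $\lambda\to\infty$ and diverges as $\lambda\to0$. In the latter case the loss is nearly linear in $\bar E$, rather than quadratic.

### 3.3 Moderate non-uniformity has no effect at leading order

> **Key result 3.** Let $p_i\propto i^{-\epsilon_p}$ for a fixed $0\le\epsilon_p<1$, with $p_1\le1$. At given $n$ and $\bar E$, the critical width and the leading-order loss in Theorem 1 do not depend on $\epsilon_p$.

Equations (1)–(3) involve the $p_i$ only through their sum, so it suffices to check (A2) for $\epsilon_p>0$. The bounds $n^{1-\epsilon_p}\le\sum_ii^{-\epsilon_p}\le n^{1-\epsilon_p}/(1-\epsilon_p)$ give

$$(1-\epsilon_p)p\le p_i\le p(n/i)^{\epsilon_p},\qquad \pi\{i\le zn\}\le \frac{z^{1-\epsilon_p}}{1-\epsilon_p}.$$

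Since $p_i>p^{1-\delta}$ forces $i<np^{\delta/\epsilon_p}$, (A2) follows.

The same bounds show that a set has vanishing weight exactly when it has $o(n)$ elements. So the transition occurs at the same width if features are counted rather than weighted. In our limit, the delay of the transition and the reduction of the loss that Guo et al. measured at finite size are lower-order effects.

## 4 Related works

The closest work is Guo et al. (2026). The two-group picture and the use of random vectors for the represented group are theirs, and our upper bound follows that plan. Cowsik et al. (2024) studied an untied model, assuming permutation symmetry and Gaussian crosstalk, and found its loss up to a logarithmic factor. Liu et al. (2025) related superposition to inverse-width scaling.

Other rigorous results concern different losses or activations. Basu Roy Chowdhury and Weiner (2026) bound the optimal loss for odd power activations without bias, with matching orders in the very sparse regime. Ivanitskiy et al. (2026) prove support recovery for the ReLU model with incoherent dictionaries. Garg et al. (2026) give nearly matching bounds for worst-case linear readout. Li et al. (2026) find sharp thresholds for Boolean gates read from a Gaussian dictionary. None of these determines the optimal squared loss of the ReLU model.

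Our lower bound uses two classical tools. One is the inequality of Sidelnikov (1974), a real refinement of the bounds of Welch (1974); see Tan (2017) for the tensor argument that we recall. The other is Cramér's change of measure (Dembo and Zeitouni, 1998). Lemma 3 joins them when each feature has its own norm and its own tilting parameter.

## 5 Discussion

In the range of Theorem 1, random vectors on a subset of the features are globally optimal at leading order. When $\bar E\gg\log n$, discarding a fraction of the features lowers the threshold for the others, and this trade produces a partial phase. When $\bar E\ll\log n$, discarding a fixed fraction leaves the threshold asymptotically unchanged, and the partial phase disappears. The experiments of Guo et al. at $n=10^4$ and $\bar E=10$ have $\lambda\approx1.4$, between these extremes.

Our results have limits. They concern global optima rather than training, and they give no finite-size error bound. They do not cover widths beyond $m^*e^{o(K)}$. The lower bound uses tied weights, independent features, and the convexity of $f$, which we prove for uniform activations.

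**AI use statement.** This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

## A Theoretical analysis

Constants may depend on the law of $v$. We pass to subsequences freely, and asymptotic inequalities are asserted for large $n$.

### A.1 The scalar functions

**Lemma 1.** On $[0,V]$, the function $f$ is $C^1$, strictly convex and strictly increasing from $0$ to $\mu$, and $f'(t)\le Ct$. Also $f(t)\sim\sigma_v^2t^2/\mu$ as $t\to0$. Hence $f(t)\asymp\min(t,1)^2$ on $[0,\infty)$.

*Proof.* For $t<V$, completing the square gives

$$f(t)=\mu-\frac{(\mathbb E\,v[v-t]_+)^2}{\mathbb E[v-t]_+^2},\qquad D(a,t)-f(t)=(a-a(t))^2\,\mathbb E[v-t]_+^2, \tag{4}$$

with $a(t)=\mathbb E\,v[v-t]_+/\mathbb E[v-t]_+^2$. Both moments are $C^1$ in $t$. Evaluating them,

$$f(t)=\frac{\sigma_v^2t^2}{\sigma_v^2+(\bar v-t)^2}\ \text{ on }[0,v_0],\qquad f(t)=\mu-\frac{4V^3-3Vt^2-t^3}{12(V-v_0)}\ \text{ on }[v_0,V].$$

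The second expression is strictly convex and increasing. On $[0,v_0]$ we have $\bar v-t\ge\sqrt3\sigma_v$, so $1/(\sigma_v^2+(\bar v-t)^2)$ is positive, increasing and convex there. Its product with $t^2$ is therefore strictly convex and increasing. The other claims follow from the formulas. ∎

For $v$ uniform on $[0,2]$ we have $\mu-f(t)=(2-t)(4+t)^2/24$. Equation (2) becomes $(1+3\kappa)t^2+2t-8=0$, which gives the value of $t_*$ in Sec. 3.2.

**Lemma 2.** The function $J$ is smooth and strictly increasing on $(0,\infty)$, and $\kappa$ increases from $0$ to $1/2$. Moreover $J(\lambda)^2\ge2\mu\lambda$, and

$$J(\lambda)^2\sim2\mu\lambda\quad(\lambda\to\infty),\qquad J(\lambda)^2\sim\frac{V^2}{2\log(1/\lambda)}\quad(\lambda\to0).$$

In particular, $J(\lambda)^2\asymp1/\log(1+1/\lambda)$.

*Proof.* We have

$$A(u)=\sum_{q\ge1}\frac{\mathbb Ev^{2q}}{2^qq!}u^{2q}. \tag{5}$$

The minimizing $u$ is the unique solution of $\lambda(uA'-A)=1$. It is smooth in $\lambda$ and decreases from $\infty$ to $0$. At this point $J'=A/u$, so

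$$\kappa=\frac{\lambda A}{1+\lambda A}=\frac A{uA'},\qquad J=\frac1{(1-\kappa)u}.$$

The ratio $uA'/A$ is the mean of $2q$ weighted by the terms of (5). It increases from $2$ to $\infty$ with $u$, which proves the claim about $\kappa$.

The bound $A\ge\mu u^2/2$ gives $J^2\ge2\mu\lambda$. As $\lambda\to\infty$, the equation for $u$ gives $u^2\sim2/(\mu\lambda)$. As $u\to\infty$, we have $\log A\sim u^2V^2/2$ and $A\le uA'-A\le u^2V^2(A+1)$. Hence $u^2\sim2\log(1/\lambda)/V^2$ as $\lambda\to0$. Substituting into the formula for $J$ finishes the proof. ∎

By these lemmas, (2) has a unique solution, and $t_*$ decreases continuously from $t_*(0)=V$ to $t_*(\infty)>0$. So $M$ is continuous and strictly increasing from $0$ to $\infty$, and

$$m^*\asymp\frac{L^2}{\log(1+1/\lambda)}\ge LK,\qquad T(1)=t_*(\lambda)\sqrt{m^*/m},\qquad \sqrt\rho\,T(1)\le T(\rho)\le T(1). \tag{6}$$

Where $T(\rho)\ge V$ we have $\Phi=\mu$. Where $0<T(\rho)<V$ we have $\Phi<\mu$ and

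$$\Phi'(\rho)=f(T)+\kappa(\rho\lambda)Tf'(T)-\mu. \tag{7}$$

This has the sign of $T(\rho)-t_*(\rho\lambda)$, which is the sign of $L^2M(\rho\lambda)-m$. The statements of Theorem 1 about the minimizer and about $m^*$ follow.

From now on let

$$h=\min(1,T(1)).$$

Treating $\rho\le1/2$ and $\rho>1/2$ separately, Lemma 1 and (6) give $\min\Phi\asymp h^2$. It remains to prove that $\mathcal L_{\rm opt}/p=\min\Phi+o(h^2)$.

### A.2 Upper bound from random vectors

Let $\rho$ minimize $\Phi$, and let $\tau=T(\rho)$. Then $\tau<V$ and $\tau=O(h)$. If $\tau\to V$, then $\min\Phi\to\mu$, and $W=0$, $b=0$ suffices. So assume that $\tau$ stays away from $V$. Then $a=a(\tau)$ is bounded.

By (A1), $\bar E\ge e^{-o(L)}$, so (A2) with $\delta=1/2$ gives $\max_i\pi_i\to0$. If $\rho=1$, let $S$ be the set of all features. Otherwise $m<m^*$, so $h\asymp1$, and we choose $S$ with $\rho-o(1)\le\pi(S)\le\rho$.

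For $i\in S$, take independent $\xi_i$ uniform on $\{\pm m^{-1/2}\}^m$, and set $w_i=\sqrt a\,\xi_i$ and $b_i=-a\tau$. Set all other vectors and biases to zero. For $i\in S$,

$$y_i=a[x_i+\eta_i-\tau]_+,\qquad \eta_i=\sum_{j\in S\setminus i}(\xi_i\cdot\xi_j)x_j .$$

Expectations in this subsection include the random vectors.

Given $\xi_i$, the overlaps are independent and centered. Each has variance $1/m$ and moment generating function $\cosh(z/m)^m\le e^{z^2/2m}$. Let $u$ attain $J(\rho\lambda)$, and put $\theta=u\sqrt m$. Then

$$\mathbb Ee^{\theta\eta_i}\le e^{\rho\bar EA(u)},\qquad \theta\tau=L+\rho\bar EA(u)\ge L.$$

Since $[z]_+^2\le e^{\theta z}/\theta^2$, we get $\mathbb E[\eta_i-\tau]_+^2\le p\tau^2/L^2$. By Lemma 2, we also have $\mathbb E\eta_i^2\le\rho\bar E\mu/m\le\tau^2/(2L)$.

Use the first bound when $i$ is inactive. When $i$ is active, use the second bound and the triangle inequality for root mean squares. This gives

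$$\frac{\mathbb E\mathcal L}p\le\pi(S)\Big(\sqrt{f(\tau)}+\frac{a\tau}{\sqrt{2L}}\Big)^2+\frac{a^2\tau^2}{L^2}+(1-\pi(S))\mu=\Phi(\rho)+o(h^2).$$

Some realization of the vectors does at least this well.

### A.3 A geometric inequality for vectors of arbitrary norms

Define $\phi(z)=\mathbb E(e^{zv}-1-zv)$. This function is convex and nonnegative, and $\phi(0)=0$. For nonzero vectors, write

$$c_{ij}=\frac{w_i\cdot w_j}{s_is_j},\qquad \gamma_{ij}=\frac{w_i\cdot w_j}{s_i^2}=\frac{s_j}{s_i}c_{ij}.$$

Let $\xi$ be uniform on the unit sphere of $\mathbb R^m$, and let $\omega_l$ be the $l$th moment of one of its coordinates. Then $\omega_l=0$ for odd $l$, and $\omega_{2q}=(2q-1)!!/[m(m+2)\cdots(m+2q-2)]$. Sidelnikov's inequality states that, for real $\beta_i$,

$$\sum_{i,j}\beta_i\beta_jc_{ij}^l\ge\omega_l\Big(\sum_i\beta_i\Big)^2. \tag{8}$$

Indeed, the difference of the two sides is $\big\|\sum_i\beta_i\big((w_i/s_i)^{\otimes l}-\mathbb E\xi^{\otimes l}\big)\big\|^2$.

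**Lemma 3.** Let $w_i$, $i\in R$, be nonzero vectors in $\mathbb R^m$, and let $P=\sum_{i\in R}p_i$. Let $Q\ge1$ be an integer, $k=2Q+1$, and $\Theta\ge\max(1,k/V)$. For any numbers $d_i\ge1/\Theta$ and any symmetric set $N\subset R\times R$,

$$\begin{aligned}&\frac1P\sum_{i\in R}p_id_i\Big[L+\sum_{j\in R:\,(i,j)\notin N}p_j\,\phi(\gamma_{ij}/d_i)\Big]\\ &\qquad\ge\frac L{\sqrt{m+2Q}}\Big[(1-2^{-Q})J(P/L)-V\sqrt{e/Q}\Big]-\frac{(eV\Theta/k)^k}P\sum_{(i,j)\in N}p_ip_j .\end{aligned} \tag{9}$$

*Proof.* **Removing the norms.** Put $d_{ij}=(d_i+d_j)/2$. The function $(d,z)\mapsto d\,\phi(z/d)$ is jointly convex for $d>0$. Also, $(\gamma_{ij}+\gamma_{ji})/2$ equals $c_{ij}$ times a number that is at least one. Since $\phi$ increases away from zero in both directions,

$$\tfrac12\big[d_i\phi(\gamma_{ij}/d_i)+d_j\phi(\gamma_{ji}/d_j)\big]\ge d_{ij}\phi(c_{ij}/d_{ij})\ge F_{ij},\qquad F_{ij}=\sum_{l=2}^k\frac{\mathbb Ev^l}{l!}d_{ij}^{1-l}c_{ij}^l .$$

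The last inequality holds because $e^z$ dominates its Taylor polynomials of odd degree on all of $\mathbb R$.

We have $|F_{ij}|\le\sum_{l\le k}(V\Theta)^l/l!\le(eV\Theta/k)^k$. So, at the cost of the last term of (9), we may sum $F_{ij}$ over all pairs. It remains to bound $L\bar d+P^{-1}\sum_{i,j}p_ip_jF_{ij}$ from below, where $\bar d=\sum_ip_id_i/P$.

**Removing the directions.** For $l\ge2$,

$$d_{ij}^{1-l}=\frac1{(l-2)!}\int_0^\infty z^{l-2}e^{-zd_i/2}e^{-zd_j/2}\,dz .$$

Apply (8) with $\beta_i=p_ie^{-zd_i/2}$, integrate, and then use Jensen's inequality:

$$\sum_{i,j}p_ip_jd_{ij}^{1-l}c_{ij}^l\ge\omega_l\sum_{i,j}p_ip_jd_{ij}^{1-l}\ge\omega_lP^2\bar d^{\,1-l}.$$

Let $A_Q$ be the sum of the first $Q$ terms of (5), and put $u=1/(\bar d\sqrt{m+2Q})$ and $\lambda'=P/L$. Since $\omega_{2q}/(2q)!\ge1/(2^qq!(m+2Q)^q)$ for $q\le Q$,

$$L\bar d+\frac1P\sum_{i,j}p_ip_jF_{ij}\ge\frac L{\sqrt{m+2Q}}\cdot\frac{1+\lambda'A_Q(u)}u .$$

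**Removing the truncation.** For $0\le z\le Q/(2e)$,

$$\sum_{q>Q}\frac{z^q}{q!}\le\frac{z^Q}{Q!}(e^z-1)\le2^{-Q}(e^z-1).$$

Hence $A_Q\ge(1-2^{-Q})A$ on $[0,u_1]$, where $u_1=\sqrt{Q/e}/V$. For $u\le u_1$, this gives $(1+\lambda'A_Q(u))/u\ge(1-2^{-Q})J(\lambda')$. For $u>u_1$, monotonicity of $A_Q(u)/u$ gives

$$\frac{1+\lambda'A_Q(u)}u\ge\frac{\lambda'A_Q(u_1)}{u_1}\ge(1-2^{-Q})J(\lambda')-\frac1{u_1}.$$

This proves (9). ∎

### A.4 Crosstalk on a single feature

The next lemma turns a bound on leakage through the ReLU into a bound on the left side of (9).

**Lemma 4.** Fix $B\ge1$. For each $n$, let $X=\beta+\sum_jg_jx_j$, with real coefficients, where the sum runs over features with $\max_jp_j\le e^{-(1-o(1))L}$. Suppose that

$$\Pr(X\ge-B)\ge1/B,\qquad \Pr(X>1/L)\le e^{-(1-o(1))L}. \tag{10}$$

**(a)** For each fixed $\zeta>0$ there is $c=c(\zeta,B)>0$ such that $\sum_{g_j>\zeta}p_j=O(e^{-cL})$.

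**(b)** $\sum_{0<g_j\le1}p_jg_j^2=O(1)$.

Suppose in addition that $\sum_jp_j|g_j|^3\to0$, and put $t=[-\mathbb EX]_+$.

**(c)** $\mathbb E(X+t)^2\to0$.

**(d)** Fix $0<\delta<1/2$ and let $\zeta=\delta^3/(16V)$. For large $n$ there is $\theta\in(0,L/\delta]$ with

$$\frac1\theta\Big[L+\sum_{g_j\le\zeta}p_j\phi(\theta g_j)\Big]\le\frac{t+2\delta}{1-2\delta}.$$

*Proof.* **(a)** Put $r=\lceil2(B+1)/(\zeta V)\rceil$ and $q=e^{-L/(2r)}$, so that $\max p_j\le q$. Suppose that $\sum_{g_j>\zeta}p_j>2rq$. Among these indices, choose greedily $r$ disjoint groups, each with total firing probability in $[q,2q]$.

Let $X'$ be $X$ with these groups omitted. Then $\Pr(X'\ge-B)\ge1/B-2rq\ge1/(2B)$. Independently, each group contains an $x_j\ge V/2$ with probability at least $1-e^{-q/2}\ge q/4$. Hence $\Pr(X\ge1)\ge4^{-r}e^{-L/2}/(2B)$, contradicting (10).

**(b), (c)** We first show that, along no subsequence, can a partial sum $\sum_{j\in I}g_jx_j$ have standard deviation $\sigma\ge\sigma_0>0$ and satisfy $\sum_Ip_j|g_j|^3=o(\sigma^3)$.

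If it did, Lyapunov's central limit theorem would give $X=X'+\sigma G_n$, with $G_n$ independent of $X'$ and converging in law to a standard normal. Fix $z_0$ with $\Pr(G_n\ge z_0)<1/(2B)$ for large $n$. The first condition in (10) then forces $\Pr(X'>-B-\sigma z_0)\ge1/(2B)$. Therefore

$$\Pr(X>1)\ge\frac1{2B}\Pr\big(G_n>z_0+(B+1)/\sigma_0\big).$$

The right side is bounded away from zero, contradicting (10).

Note that $\operatorname{Var}x_j\asymp p_j$. For $I=\{j:0<g_j\le1\}$ we have $\sum_Ip_jg_j^3=O(\sigma^2)$, so $\sigma$ cannot be unbounded. This proves (b).

Under the additional hypothesis, taking all indices in $I$ gives $\operatorname{Var}X\to0$. The second condition in (10) then gives $\mathbb EX\le o(1)$. This proves (c).

**(d)** Let $X_0=\sum_{g_j\le\zeta}g_j(x_j-\mathbb Ex_j)$. Since $\sum_{g_j>\zeta}p_jg_j\le\zeta^{-2}\sum_jp_j|g_j|^3\to0$, we have $X\ge X_0-t-o(1)$ surely. Thus

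$$\Pr(X_0>t+\delta)\le e^{-(1-o(1))L}. \tag{11}$$

Put $\Lambda(\theta)=\log\mathbb Ee^{\theta X_0}$ and $\Psi(\theta)=\sum_{g_j\le\zeta}p_j\phi(\theta g_j)$. For $0\le\theta\le L/\delta$ and $g_j\le\zeta$, we have $\theta g_jv\le\delta^2L/16$. So $p_je^{\theta g_jv}\to0$ uniformly.

Consider the tilted law with density $e^{\theta X_0-\Lambda(\theta)}$. Under it, each such $x_j$ is nonzero with probability $o(1)$. By Cauchy–Schwarz, its squared mean is negligible against its second moment. Its variance is therefore $(1+o(1))p_j\mathbb E[v^2e^{\theta g_jv}]$. Summing gives $\Lambda''=(1+o(1))\Psi''$ uniformly on $[0,L/\delta]$. Integrating,

$$\Lambda=(1+o(1))\Psi,\qquad H(\theta):=\theta\Lambda'-\Lambda=\int_0^\theta z\Lambda''(z)\,dz=(1+o(1))(\theta\Psi'-\Psi).$$

For all real $z$,

$$z^2e^z\le(2+[z]_+)(ze^z-e^z+1).$$

For $z\le0$, this follows from $ze^z-e^z+1=z^2\int_0^1se^{sz}ds$. For $z\ge0$, the difference of the two sides is $(z-2)e^z+z+2$, which vanishes at $0$ and is increasing. Applying the inequality to $z=\theta g_jv$ and summing, we obtain

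$$\theta^2\Lambda''\le(1+o(1))(2+\delta^2L/16)H.$$

Now let $\theta$ be the largest number in $(0,L/\delta]$ with $H(\theta)\le(1-\delta)L$. Under the tilted law, $\theta X_0-\Lambda$ has mean $H$ and variance at most $\delta^2L^2/8$. By Chebyshev's inequality, the event $|\theta X_0-\Lambda-H|\le\delta L/2$ has tilted probability at least $1/2$. Its original probability is then at least $\frac12e^{-(1-\delta/2)L}$. Comparison with (11) gives

$$t+\delta\ge(\Lambda+H-\delta L/2)/\theta .$$

If $H=(1-\delta)L$, the right side is at least $(1-2\delta)(L+\Psi)/\theta$. Otherwise $\theta=L/\delta$, and the right side is at least $(1-2\delta)(L+\Psi)/\theta-\delta$. In both cases (d) follows. ∎

### A.5 Thresholds of an arbitrary model

**Proposition 5.** Suppose that $\liminf m/m^*>0$ and $m\le m^*e^{o(K)}$. Fix $0<\varepsilon<\mu$, and take any sequence $(W,b)$. There are sets $R$ and numbers $t_i\in[0,V)$, $i\in R$, with the following properties. Here $\rho=\pi(R)$, and $\bar t$ is the $\pi$-weighted mean of the $t_i$ (zero if $R$ is empty).

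1. $\ell_i\le\mu-\varepsilon$ on $R$, and $\pi\{i\notin R:\ell_i\le\min(\mu-\varepsilon,h^2/\varepsilon)\}\to0$.
2. $D(s_i^2,t_i)\le\ell_i+o(h^2)$ uniformly on $R$.
3. $\rho f(\bar t)\ge\rho f(T(\rho))-o(h^2)$.

*Proof.* By (6), $T(1)=O(h)$ and $\log(e/h)=o(K)$. In particular, $h=e^{-o(L)}$. By (A2), there is $\delta_n\to0$ with $\pi\{i:p_i>p^{1-\delta_n}\}\to0$. Let

$$S=\{i:\ p_i\le p^{1-\delta_n},\ \ell_i\le\min(\mu-\varepsilon,h^2/\varepsilon)\}.$$

Constants below may depend on $\varepsilon$.

**Step 1: features in $S$ satisfy (10).** Fix $i\in S$ and put $a=s_i^2$. A constant output has $\ell_i\ge\mu-p_i\bar v^2$, so $a>0$.

Freeze the coordinates outside $S$ at a value for which the conditional loss of feature $i$ is at most its mean. This value may depend on $i$, and freezing only changes the bias. We obtain a variable $Z_i=\beta_i+\sum_{j\in S\setminus i}\gamma_{ij}x_j$ such that

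$$\ell_i\ge\mathbb E(Y-v)^2+\frac{1-p_i}{p_i}a^2\,\mathbb E[Z_i]_+^2,\qquad Y=a[v+Z_i]_+, \tag{12}$$

where $v$ is independent of $Z_i$. In particular, $\mathbb E(2vY-Y^2)\ge\varepsilon$ and $a\,\mathbb E[Z_i]_+=o(1)$.

It follows that $\varepsilon\le2V\,\mathbb EY\le2V(aV+o(1))$, so $a$ is bounded below. Next, $2vY-Y^2\le V^2\mathbf 1\{0<Y<2V\}$. The event $0<Y<2V$ requires $Z_i>-V$, and given $Z_i$ it confines $v$ to an interval of length $2V/a$. Therefore

$$\Pr(Z_i>-V)\ge\frac{\varepsilon}{V^2},\qquad a\le\frac{2V^3}{\varepsilon(V-v_0)} .$$

By (12), we also have $\mathbb Ef([-Z_i]_+)\le h^2/\varepsilon$. Lemma 1 and Markov's inequality give a constant $B_0$ such that $\Pr(Z_i<-B_0h)\le1/2$ whenever $B_0h\le1$. If instead $B_0h>1$, then $\Pr(Z_i>-VB_0h)\ge\varepsilon/V^2$. Finally, (12) and Markov's inequality give $\Pr(Z_i>h/L)=O(p_iL^2)$.

So there is a constant $B$ such that, for all $i\in S$, we have $1/B\le s_i^2\le B$, and $X=Z_i/h$ satisfies (10). Its coefficients are $g_{ij}=\gamma_{ij}/h$. The conclusions of Lemma 4 hold uniformly in $i$, since the lemma applies to any sequence of indices $i=i(n)$.

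**Step 2: large overlaps of either sign are rare.** We have $|g_{ij}|\le B/h=e^{o(L)}$. For fixed $\zeta\le1$, parts (a) and (b) of Lemma 4 give

$$\sum_{j\in S}p_j[g_{ij}]_+^3\le O(\zeta)+O(e^{-cL})(B/h)^3+p_i/h^3 ,$$

where the last term comes from $j=i$. Since $\zeta$ is arbitrary, the left side is $o(1)$ uniformly on $S$.

The numbers $c_{ij}$ and $\gamma_{ij}$ differ by a factor in $[1/B,B]$. By (8) with $l=3$,

$$\sum_{i,j\in S}\pi_ip_j|c_{ij}|^3\le2\sum_{i,j\in S}\pi_ip_j[c_{ij}]_+^3=o(h^3).$$

By Markov's inequality, there is $R\subset S$ with $\pi(S\setminus R)\to0$ on which $\sum_{j\in S}p_j|g_{ij}|^3\to0$ uniformly. This proves property 1.

For $i\in R$, put $t_i=[-\mathbb EZ_i]_+$. Lemma 4(c) gives $\mathbb E(Z_i+t_i)^2=o(h^2)$. By (12) and the triangle inequality, $\sqrt{D(s_i^2,t_i)}\le\sqrt{\ell_i}+o(h)$. Since $\ell_i=O(h^2)$, property 2 follows. It also gives $D(s_i^2,t_i)<\mu$, so $t_i<V$.

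**Step 3: the mean threshold.** Since $f(T(\rho))=O(h^2)$, property 3 is immediate if $\rho\to0$. So assume that $\rho$ is bounded below.

Fix $\delta\in(0,1/2)$, and take $\zeta$ and $\theta_i$ from Lemma 4(d). Apply Lemma 3 with

$$d_i=\frac h{\theta_i},\qquad \Theta=\frac L{\delta h},\qquad N=\{(i,j)\in R\times R:\ i=j\text{ or }\max(g_{ij},g_{ji})>\zeta\}.$$

Choose the integer $Q$ so that

$$L/K\ll Q\ll L/\log(e/h),$$

which is possible because $\log(e/h)=o(K)$. We estimate the three parts of (9).

- By Lemma 4(d) and $\phi\ge0$, the left side is at most $(\bar t+2\delta h)/(1-2\delta)$.
- We have $Q\to\infty$, and $Q=o(m)$ by (6). Also $P/L=\rho\lambda$, and $J(\rho\lambda)^2\gtrsim K/L\gg1/Q$ by Lemma 2. So the first term on the right is $(1-o(1))T(\rho)$.
- By Lemma 4(a), $P^{-1}\sum_Np_ip_j=O(e^{-cL})$ for some $c>0$. By the choice of $Q$, $k\log(eV\Theta/k)=k\log\frac{eVL}{\delta k}+k\log\frac1h=o(L)$. So the last term is $o(h)$.

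Since $T(\rho)=O(h)$ and $\delta$ is arbitrary, $\bar t\ge T(\rho)-o(h)$. Property 3 follows because $f$ is nondecreasing and $f'(t)\le Ct$. ∎

### A.6 Optimal loss and optimal representations

**Proof of Theorem 1.** By Appendices A.1 and A.2, only the lower bound remains. Assume that $m/m^*\to\alpha\in[0,\infty]$.

If $\alpha>0$, Proposition 5 and Jensen's inequality on $[0,V]$ show that every sequence $(W,b)$ satisfies

$$\mathcal L/p\ge\rho f(T(\rho))+(1-\rho)\min(\mu-\varepsilon,h^2/\varepsilon)-o(h^2) \tag{13}$$

for some $\rho=\rho(n)\in[0,1]$.

*Case $0<\alpha<\infty$.* Here $h\asymp1$. For small $\varepsilon$, the right side of (13) is at least $\min\Phi-\varepsilon-o(1)$. Let $\varepsilon\to0$.

*Case $\alpha=\infty$.* Here $h=T(1)\to0$. Take $\varepsilon\le1/2$. By Lemma 1, (6) and $\sigma_v^2\le\mu$, the right side of (13) is at least

$$h^2\big[\rho^2\sigma_v^2/\mu+2(1-\rho)\big]-o(h^2)\ge h^2\sigma_v^2/\mu-o(h^2)=\Phi(1)-o(h^2).$$

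*Case $\alpha=0$.* At any width, (6) shows that $T(\rho)<V$ forces $\rho<V^2/T(1)^2$. Hence $\min\Phi\ge\mu-O(m/m^*)$. The optimal loss is nonincreasing in $m$. Comparing with the width $\lceil\alpha'm^*\rceil$ and letting $\alpha'\to0$ gives $\mathcal L_{\rm opt}/p\ge\mu-o(1)$, as required. ∎

**Proof of Theorem 2.** By the definition of $\kappa$, the function $T$ converges locally uniformly on $(0,1]$ to

$$T_0(\rho)=\frac{t_*(\lambda_0)}{\sqrt\alpha}\exp\Big(-\int_\rho^1\kappa(z\lambda_0)\frac{dz}z\Big).$$

Since $|\Phi(\rho)-\mu|\le\mu\rho$, the function $\Phi$ converges uniformly on $[0,1]$ to $\Phi_0(\rho)=\rho f(T_0(\rho))+(1-\rho)\mu$. By Theorem 1, $\mathcal L/p\to\min\Phi_0$. Also $h\asymp1$.

First suppose that $\lambda_0=0$ and $\alpha\le1$. Then $T_0=V/\sqrt\alpha\ge V$, so $\Phi_0\equiv\mu$. For each fixed small $\varepsilon$, Proposition 5 and Jensen's inequality give $\rho(\mu-\varepsilon)\ge\rho\mu-o(1)$. Hence $\rho\to0$, and $\pi\{\ell_i\le\mu-\varepsilon\}\to0$. Since the mean of $\ell_i$ tends to $\mu$, we get $\ell_i\to\mu$ in $\pi$-probability. This is the claim.

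In all other cases, the sign computation (7), applied to $\Phi_0$, shows that $\rho_0>0$ is its unique minimizer and that $T_0(\rho_0)=\tau_0$. By a diagonal argument, the three properties in Proposition 5 also hold for some sequence $\varepsilon=\varepsilon_n\to0$. Write

$$\begin{aligned}\frac{\mathcal L}p-\min\Phi={}&\big[\Phi(\rho)-\min\Phi\big]+\rho\big[f(\bar t)-f(T(\rho))\big]+\sum_{i\in R}\pi_i\big[f(t_i)-f(\bar t)\big]\\&+\sum_{i\in R}\pi_i\big[\ell_i-f(t_i)\big]+\sum_{i\notin R}\pi_i\big[\ell_i-\mu\big].\end{aligned}$$

The left side tends to zero. Each of the five terms is at least $-o(1)$, so each tends to zero. In the last two sums, the negative summands total $o(1)$, by properties 2 and 1 respectively. So those sums also tend to zero when the summands are replaced by their absolute values.

The first term gives $\rho\to\rho_0$, and the second gives $\bar t\to\tau_0$. The third, with strict convexity of $f$, gives $t_i\to\tau_0$ in $\pi$-probability on $R$. The fourth gives $\ell_i\to f(\tau_0)$ in the same sense, and then property 2 and (4) give $s_i^2\to a(\tau_0)$. The fifth gives $\ell_i\to\mu$ in $\pi$-probability outside $R$. Deleting a set of vanishing weight makes all these convergences uniform. ∎

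**Weight decay.** If $\rho_0>0$, the construction in Appendix A.2 has $\mathcal L/p\le\mathcal L_{\rm opt}/p+e_n$ for some $e_n\to0$, and $\sum_i\pi_is_i^2\to\rho_0a(\tau_0)$. If $\rho_0=0$, the same holds for $W=0$, $b=0$, with the limit read as zero.

Take positive $\nu_n\to0$ with $e_n/\nu_n\to0$. By comparison with this construction, any minimizer of $\mathcal L/p+\nu_n\sum_i\pi_is_i^2$ satisfies

$$\mathcal L\le\mathcal L_{\rm opt}+o(p),\qquad \sum_i\pi_is_i^2\le\rho_0a(\tau_0)+o(1).$$

By Theorem 2, the features in $R$ already contribute $\rho_0a(\tau_0)+o(1)$ to this sum. Hence $\sum_{i\notin R}\pi_is_i^2\to0$. ∎
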